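# PROXY POINTS FOR INTERPOLATIVE DECOMPOSITIONS OF PRESCRIBED RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proxy point method computes an interpolative decomposition (ID) of a kernel matrix block from kernel values at a fixed set of proxy points. Its known error bounds depend on a tolerance that is chosen together with these points. We ask how many proxy points are needed when only the rank $k$ is known, and the maximum error of every rank-$k$ ID in the far field must be at most a constant times its maximum error at the proxy points. The sources are arbitrary points in a cube, and the far field is a concentric cubical shell. For the 3D Laplace, Helmholtz, and Yukawa kernels with a fixed wavenumber, the answer has exact order $k^2$. Chebyshev grids with $O(k^2)$ points give the constant 2, while any $N$ points give a constant of at least $\frac12\exp(ck^2/N)$. For the Laplace kernel in dimension $d\geqslant3$, the exact order is $k^{d-1}$. For Riesz, multiquadric, and thin-plate kernels in dimension $d\geqslant2$, $O(k^d)$ points suffice. The upper bounds rest on a growth estimate for sums of kernel translates that requires no separation between the sources.

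**Key words.** proxy point method, interpolative decomposition, norming set, Bernstein inequality, Runge phenomenon

## 1. Introduction

Much of the work in building a rank-structured representation of a kernel matrix goes into compressing blocks $K(X_0,Y_0)$, where the sources $X_0$ lie in a box $\mathcal X$ and the targets $Y_0$ lie in a far field $\mathcal Y$. The proxy surface method [3, 13] and its general form, the proxy point method [21], do this without forming the block. They compute an interpolative decomposition (ID) of $K(X_0,Y_p)$ for a precomputed set of *proxy points* $Y_p\subset\mathcal Y$. The same rows and coefficients are then used for all targets. The method sees its error only on $Y_p$, so its reliability depends on whether that error controls the error on $\mathcal Y$.

Xing and Chow [21, (3.6)] express this requirement as a purely multiplicative inequality between the two errors, valid for any ID components. The bound that they prove [21, Theorem 4.1] has an additional term, proportional to the accuracy of the degenerate approximation used to select $Y_p$. This term is harmless when the target accuracy is known in advance. However, the method can also be run with a prescribed rank $k$. The error then depends on the sources and can be arbitrarily small, so no fixed additive term is negligible for all $X_0$.

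This raises the following question. *Can the proxy points be selected from the rank alone, with no additive term in the error bound, and how many are needed?* Each error function of a rank-$k$ ID depends on $O(k)$ parameters, which suggests that $O(k)$ points might be enough. On the other hand, sources can coalesce and their fields can cancel to high order, so it is not evident that any finite set works.

In this paper, we answer the question for a cube $\mathcal X$ and a concentric cubical shell $\mathcal Y$, the geometry used in $\mathcal H^2$ matrix construction. Let $\Lambda_k(Y_p)$ be the worst ratio, over all rank-$k$ IDs, of the maximum error on $\mathcal Y$ to the maximum error on $Y_p$. For the 3D Laplace, Helmholtz, and Yukawa kernels, we construct $O(k^2)$ proxy points with $\Lambda_k(Y_p)\leqslant2$. We also prove that

$$
\Lambda_k(Y_p)\geqslant\tfrac12\exp\big(ck^2/|Y_p|\big)\quad\text{for every finite }Y_p\subset\mathcal Y. \tag{1.1}
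$$

Thus order $k^2$ points are necessary and sufficient. With $O(k)$ points, however they are placed, the error can be underestimated by a factor exponential in $k$. This already happens for equispaced sources on a straight segment. For the Laplace kernel in dimension $d\geqslant3$, the corresponding order is $k^{d-1}$.

The construction extends to Riesz, multiquadric, and thin-plate kernels in dimension $d\geqslant2$ with $O(k^d)$ points, a count that we do not claim to be optimal. For all these kernels, the resulting ID has error within a factor polynomial in $k$ of the best rank-$k$ error on $X_0\times\mathcal Y$, for every source set $X_0$.

All results concern relative errors in exact arithmetic. In particular, (1.1) does not conflict with bounds that disregard errors below a fixed tolerance. The constants depend on the kernel, including its wavenumber, and on the two domains.

## 2. Background

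### 2.1. Error functions and the amplification factor

Fix $d\geqslant2$ and $1<a<b$, and let

$$
\mathcal X=[-1,1]^d,\qquad \mathcal Y=[-b,b]^d\setminus(-a,a)^d,\qquad \Gamma=\partial[-a,a]^d .
$$

The distance between $\mathcal X$ and $\mathcal Y$ is $D=a-1$. We write $\|f\|_S=\sup_S|f|$. For a set $Y_p$ of $N$ points, $f(Y_p)$ is the vector of values of $f$, and $\operatorname{rms}(f)=\|f(Y_p)\|_2/\sqrt N$. Throughout, $k\geqslant1$. The symbols $c$ and $C$ denote positive constants that depend only on $K,d,a,b$ and may change from line to line.

Given a finite set $X_0\subset\mathcal X$, the proxy point method computes

$$
K(X_0,Y_p)\approx UK(X_{\rm id},Y_p),\qquad X_{\rm id}\subset X_0,\quad |X_{\rm id}|=k,
$$

usually by the strong rank-revealing QR (SRRQR) decomposition [11]. With $u_i^T$ denoting the $i$th row of $U$, the error for the source $x_i$ at a target $y$ is

$$
e_i(y)=K(x_i,y)-u_i^TK(X_{\rm id},y).
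$$

Each $e_i$ belongs to the set

$$
\mathcal E_k=\Big\{e=\sum_{j=0}^k c_jK(x_j,\cdot)\ :\ c_j\in\mathbb C,\ x_j\in\mathcal X\Big\}.
$$

Conversely, dividing a nonzero member of $\mathcal E_k$ by its largest coefficient gives the error function of an ID of rank at most $k$ whose coefficients are bounded by 1.

**Definition 2.1.** *The amplification factor $\Lambda_k(Y_p)$ of a finite nonempty set $Y_p\subset\mathcal Y$ is the least $\Lambda$ such that*

$$
\|e\|_{\mathcal Y}\leqslant\Lambda\|e\|_{Y_p},\qquad e\in\mathcal E_k .
$$

*It is infinite if no such $\Lambda$ exists.*

The inequality in Ref. [21, (3.6)] has $\operatorname{rms}(e)$ on the right. Since $\operatorname{rms}(e)\leqslant\|e\|_{Y_p}$, every lower bound for $\Lambda_k$ also applies to that form.

### 2.2. Kernel functions

Smoothness of the kernel does not make $\Lambda_k$ finite. Consider a smooth radial kernel that is nonzero exactly when $|x-y|<a-\frac12$. Choose $v\in(-\frac12,\frac12)^{d-1}$ with $(a,v)\notin Y_p$. For small $\epsilon>0$, the field of the source $(\frac12+\epsilon,v)$ is nonzero at $(a,v)$ but vanishes on $Y_p$.

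We therefore prove upper bounds for two specific classes. Write $r=|x-y|$.

* **Class (P).** Here $d\geqslant2$ and $K=\varphi(\sigma^2+r^2)$ with $\sigma\geqslant0$. Either $\varphi(t)=t^\beta$ with $\beta\in\mathbb R\setminus\{0,1,2,\dots\}$, or $\varphi(t)=t^\beta\log t$ with $\beta\in\{0,1,2,\dots\}$. This includes the Laplace, Riesz, multiquadric, inverse multiquadric, and thin-plate kernels.
* **Class (H).** Here $d=3$ and $K=\exp(\mathrm i\kappa r)/r$, with $\kappa=0$ (Laplace), $\kappa>0$ (Helmholtz), or $\kappa\in\mathrm i(0,\infty)$ (Yukawa).

### 2.3. Existing error bounds and related results

Ref. [21] treats general smooth kernels, and Ref. [20] treats the 3D Laplace kernel with a proxy sphere. Ref. [9] analyzes proxy compression of layer potentials. Refs. [12, 22] analyze proxy points on contours in the complex plane. Each of these bounds contains a truncation or quadrature error fixed by the proxy set. To our knowledge, the number of proxy points needed for a purely multiplicative bound at a given rank has not been determined for the kernels above. General results on sampling all sparse combinations from a dictionary, such as Ref. [6], assume a Riesz-type stability condition. Kernel translates with arbitrary centers do not satisfy it.

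Our growth estimate is an analogue of the Turán–Nazarov inequality for exponential sums [14, 18]. Its one-variable ingredients, power sums and polynomial interpolation of the exponential, go back to Turán and Tijdeman [17, 18]. The new step is to reduce sums of kernel translates to these tools along complex isotropic lines. Isotropic directions themselves are classical in potential theory [19].

Bernstein inequalities for algebraic functions [16] apply to some kernels in class (P). They depend on the algebraic degree, which can be exponential in $k$ for a sum of $k$ square roots. Recently, Ref. [2] proved that the Coulomb potential of $n$ charges has at most $2(n-1)$ zeros on any real line where it does not vanish identically. That bound is also linear and free of separation assumptions. It counts real zeros, whereas we need to bound growth in a complex domain.

The exponent $k^2/N$ in (1.1) is the one that Coppersmith and Rivlin [5] found for polynomials of degree $k$ sampled at $N$ equispaced points. It underlies the impossibility theorem of Ref. [15], which Ref. [1] extends to other node distributions. On an interval, this Runge phenomenon is cured by clustering the nodes at the two ends. In our setting, every point of a whole patch of $\Gamma$ can act as an end point, and no placement is a cure.

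## 3. Growth of the error functions

For $\rho>0$, let $\mathcal Y_\rho$ be the set of points of $\mathbb C^d$ at distance less than $\rho$ from $\mathcal Y$. The goal of this section is to find $\rho>0$, independent of $k$, such that

$$
\|e\|_{\mathcal Y_\rho}\leqslant\exp(Ck)\,\|e\|_{\mathcal Y},\qquad e\in\mathcal E_k. \tag{3.1}
$$

This is the growth of a polynomial of degree $O(k)$.

We use the bilinear product $z\cdot z'=\sum_l z_lz_l'$, and call $\zeta\in\mathbb C^d$ *isotropic* if $\zeta\cdot\zeta=0$. By compactness, there is $\rho_0>0$ such that

$$
\operatorname{Re}\big((z-x)\cdot(z-x)\big)\geqslant D^2/2,\qquad z\in\mathcal Y_{\rho_0},\ x\in\mathcal X .
$$

With principal branches, every $e=\sum_{j=0}^kc_jK(x_j,\cdot)$ is therefore holomorphic in $\mathcal Y_{\rho_0}$.

### 3.1. Kernels of class (P)

Let $z\in\mathcal Y_{\rho_0}$ and let $\zeta$ be an isotropic vector of Euclidean length 1. Along the line $z+t\zeta$, the squared distance to each source is *linear* in $t$:

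$$
\sigma^2+(z+t\zeta-x_j)\cdot(z+t\zeta-x_j)=A_j(1-w_jt).
$$

Here $A_j=\sigma^2+(z-x_j)\cdot(z-x_j)$ and $w_j=-2\zeta\cdot(z-x_j)/A_j$. There is a constant $R_0>0$ such that always $|w_j|\leqslant1/(2R_0)$.

Let $q=0$ in the power case and $q=\beta+1$ in the logarithmic case. For $n\geqslant q$, the coefficient of $t^n$ in $\varphi(A_j(1-w_jt))$ is $\mu_nA_j^\beta w_j^n$, where in the two cases

$$
\mu_n=(-1)^n\binom\beta n,\qquad\text{and}\qquad \mu_n=(-1)^{\beta+1}\frac{\beta!\,(n-\beta-1)!}{n!}.
$$

Set $\mu_n=1$ for $n<q$. No $\mu_n$ vanishes and $|\mu_{n+1}/\mu_n|\to1$. Hence $C_0^{-1}2^{-n}\leqslant|\mu_n|\leqslant C_02^n$ for some constant $C_0$. We can now write

$$
g(t)=e(z+t\zeta)=\sum_{n\geqslant0}\mu_ns_nt^n,\qquad s_n=\sum_{j=0}^kc_jA_j^\beta w_j^n\quad(n\geqslant q).
$$

The generating function of the numbers $s_n$ is rational:

$$
S(t)=\sum_{n\geqslant0}s_nt^n=\frac{P(t)}{Q(t)},\qquad Q(t)=\prod_{j=0}^k(1-w_jt),\qquad \deg P\leqslant k+q .
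$$

Take $0<R_1<R_2\leqslant R_0/4$ such that $z+t\zeta\in\mathcal Y_{\rho_0}$ for $|t|\leqslant R_2$, and let $M=\max_{|t|\leqslant R_1}|g|$. Cauchy's estimate gives $|s_n|\leqslant C_0M(2/R_1)^n$. Since $P$ is the truncation of $QS$ to degree $k+q$, for $|t|\leqslant R_0$ we have

$$
|P(t)|\leqslant\big(\tfrac32\big)^{k+1}\sum_{n=0}^{k+q}|s_n|R_0^n\leqslant2C_0\big(\tfrac32\big)^{k+1}(2R_0/R_1)^{k+q}M .
$$

On the same disk, $|Q(t)|\geqslant2^{-k-1}$. Thus $|S|\leqslant M'$ there, where $M'=2C_03^{k+1}(2R_0/R_1)^{k+q}M$. It follows that $|s_n|\leqslant M'R_0^{-n}$ for all $n$. Summing the series for $g$, with $2R_2/R_0\leqslant\frac12$, gives

$$
\max_{|t|\leqslant R_2}|g|\leqslant4C_0^2\,3^{k+1}(2R_0/R_1)^{k+q}\max_{|t|\leqslant R_1}|g| . \tag{3.2}
$$

Because $d\geqslant2$, the space $\mathbb C^d$ has a basis $\zeta_1,\dots,\zeta_d$ of isotropic unit vectors. In terms of the standard basis $\mathbf e_l$, one can take $(\mathbf e_1-\mathrm i\mathbf e_2)/\sqrt2$ together with $(\mathbf e_1+\mathrm i\mathbf e_l)/\sqrt2$ for $2\leqslant l\leqslant d$. For $y_*\in\mathcal Y$, define the polydisk

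$$
\Pi(R)=\Big\{y_*+\sum_l t_l\zeta_l:\ |t_l|\leqslant R\Big\}.
$$

Fix $R_2\leqslant R_0/4$ with $dR_2<\rho_0$. Applying (3.2) in one variable $t_l$ at a time gives, for each fixed $R_1<R_2$,

$$
\|e\|_{\Pi(R_2)}\leqslant\exp(Ck)\,\|e\|_{\Pi(R_1)}, \tag{3.3}
$$

where $C$ also depends on $R_1$.

It remains to pass to real points. Let $B\subset\mathcal Y$ be an axis-parallel cube with center $y_*$ and side $2\ell$, and let

$$
E_\theta=\{y_*+\ell(\cos\phi_1,\dots,\cos\phi_d):\ |\operatorname{Im}\phi_l|\leqslant\theta\},\qquad\text{so that }E_0=B .
$$

Fix $\ell\leqslant(b-a)/2$ so small that $E_2\subset\Pi(R_2)$. Then fix $R_1<R_2$ so small that $\Pi(R_1)\subset E_1$. Neither choice depends on $y_*$ or $k$.

For real vectors $\phi',\phi''$ with $|\phi_l''|\leqslant1$, apply the three-lines theorem along $\phi=\phi'+w\phi''$ in the strip $0\leqslant\operatorname{Im}w\leqslant2$. Evaluating at $w=\mathrm i$ and using (3.3), we get

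$$
\|e\|_{E_1}^2\leqslant\|e\|_B\|e\|_{E_2}\leqslant\exp(Ck)\,\|e\|_B\|e\|_{E_1}.
$$

Hence $\|e\|_{E_1}\leqslant\exp(Ck)\|e\|_B$. Since $\cosh1>\frac32$, the set $E_1$ contains every complex point within $\ell/2$ of $B$. The cubes $B$ cover $\mathcal Y$, so (3.1) holds with $\rho=\min(\ell/2,\rho_0)$.

### 3.2. Kernels of class (H)

For these kernels, we use isotropic lines in frequency space. Fix a smooth function $\chi$ that is compactly supported in $(-b,b)^3$ and equals 1 near $[-a,a]^3$. In the sense of distributions, $(\Delta+\kappa^2)e=-4\pi\sum_jc_j\delta_{x_j}$. If $(\Delta+\kappa^2)u=0$ in $\mathbb R^3$, testing against $\chi u$ gives

$$
\Big|\sum_jc_ju(x_j)\Big|=\frac1{4\pi}\Big|\int_{\mathcal Y}e\,(u\Delta\chi+2\nabla u\cdot\nabla\chi)\,dy\Big|\leqslant C\|u\|_{C^1([-b,b]^3)}\|e\|_{\mathcal Y}. \tag{3.4}
$$

For $\xi\in\mathbb R^2$, let $\gamma=\sqrt{|\xi|^2-\kappa^2}$, chosen in $[0,\infty)$ or in $-\mathrm i[0,\infty)$. Let $\omega=(\gamma,\mathrm i\xi_1,\mathrm i\xi_2)$, so that $\omega\cdot\omega=-\kappa^2$. Weyl's identity [4, Section 2.2] states that

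$$
K(x,y)=\frac1{2\pi}\int_{\mathbb R^2}\exp\big(\omega\cdot(x-y)\big)\frac{d\xi}\gamma
$$

whenever the first coordinate of $y$ exceeds that of $x$. Therefore, for $y_1>1$,

$$
e(y)=\frac1{2\pi}\int_{\mathbb R^2}G(\xi)\exp(-\omega\cdot y)\frac{d\xi}\gamma,\qquad G(\xi)=\sum_jc_j\exp(\omega\cdot x_j). \tag{3.5}
$$

Set $\rho=\min(1,D/4,\rho_0)$. We claim that

$$
|G(\xi)|\leqslant\exp\big(Ck+(1+\rho)|\xi|\big)\|e\|_{\mathcal Y}. \tag{3.6}
$$

For $|\xi|\leqslant1$, this is (3.4) with $u=\exp(\omega\cdot x)$. For $|\xi|>1$, complete $\mathbf e_1$ and $\mathbf f=(0,\xi)/|\xi|$ to a real orthonormal basis with a third vector $\mathbf g$, and set

$$
\zeta=\mathbf e_1+\frac{\mathrm i\gamma}{|\xi|}\mathbf f+\frac{\mathrm i\kappa}{|\xi|}\mathbf g,\qquad \eta=\omega-\gamma\zeta=\frac{\mathrm i\kappa^2}{|\xi|}\mathbf f-\frac{\mathrm i\kappa\gamma}{|\xi|}\mathbf g .
$$

Both vectors are bounded uniformly in $\xi$, because $|\gamma|\leqslant|\xi|+|\kappa|$. From $\gamma^2+\kappa^2=|\xi|^2$, we find

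$$
\zeta\cdot\zeta=0,\qquad\zeta\cdot\eta=0,\qquad\eta\cdot\eta=-\kappa^2 .
$$

Consequently, $u(x)=p(\zeta\cdot x)\exp(\eta\cdot x)$ solves $(\Delta+\kappa^2)u=0$ for every polynomial $p$.

Let $p$ have degree at most $k$ and interpolate $h(t)=\exp(\gamma t)$ at the nodes $\lambda_j=\zeta\cdot x_j$, in the Hermite sense if nodes repeat. Then $u(x_j)=\exp(\omega\cdot x_j)$, so $G(\xi)=\sum_jc_ju(x_j)$.

By the Hermite–Genocchi formula [7], an $n$th divided difference of $h$ is at most $1/n!$ times the maximum of $|h^{(n)}|$ on the convex hull of the nodes. Since $\gamma\lambda_j=(\omega-\eta)\cdot x_j$ has real part at most $|\gamma|+C$,

$$
\big|h[\lambda_0,\dots,\lambda_n]\big|\leqslant C\exp(|\gamma|)\,|\gamma|^n/n! .
$$

Choose a constant $L$ with $|\zeta\cdot x|\leqslant L-1$ on $[-b,b]^3$. The Newton form of $p$ gives, for $|t|\leqslant L$,

$$
|p(t)|\leqslant C\exp(|\gamma|)\sum_{n=0}^k\frac{(2L|\gamma|)^n}{n!}\leqslant C(2L/\rho)^k\exp\big((1+\rho)|\gamma|\big).
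$$

By Cauchy's estimate, the same bound holds for $p'$ on $|t|\leqslant L-1$. Substitution in (3.4) proves (3.6).

Now let $z\in\mathbb C^3$ lie within $\rho$ of a point $y\in\mathcal Y$ with $y_1\geqslant a$. We have $\operatorname{Re}\gamma\geqslant\max(0,|\xi|-|\kappa|)$ and $|\omega|\leqslant2|\xi|+|\kappa|$, so

$$
|\exp(-\omega\cdot z)|\leqslant C\exp\big(-(a-2\rho)|\xi|\big).
$$

The integrand of (3.5) at $z$ is thus at most $\exp(Ck-D|\xi|/4)\,|\gamma|^{-1}\|e\|_{\mathcal Y}$, which is integrable on $\mathbb R^2$. The integral therefore gives the holomorphic extension of $e$ to this complex ball, and it is bounded by $\exp(Ck)\|e\|_{\mathcal Y}$. Every point of $\mathcal Y$ has a coordinate of modulus at least $a$, so (3.1) follows by the symmetries of the cube.

The two subsections together prove the following theorem.

**Theorem 3.1 (Growth estimate).** *Let $K$ be of class (P) or (H). There are constants $\rho>0$ and $C_{\rm g}\geqslant1$, depending only on $K,d,a,b$, such that for every $k\geqslant1$, each $e\in\mathcal E_k$ is holomorphic in $\mathcal Y_\rho$ and satisfies*

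$$
\|e\|_{\mathcal Y_\rho}\leqslant\exp(C_{\rm g}k)\,\|e\|_{\mathcal Y}.
$$

## 4. Proxy point selection

### 4.1. Selection scheme

Oversampled Chebyshev grids control the maximum of a polynomial [8]. Theorem 3.1 lets us use them for $\mathcal E_k$ as well. In the following scheme, we take $\kappa=0$ for class (P).

---

**Algorithm 4.1** Proxy point selection for a prescribed rank

**Input:** a kernel $K$ of class (P) or (H), the domains $\mathcal X$ and $\mathcal Y$, and a rank $k$.

**Output:** proxy points $Y_p$.

**Step 1:** Cut $\mathcal Y$ into boxes of diameter at most $\min(\rho,1/|\kappa|)$, using a tensor grid that contains the planes $y_l=\pm a,\pm b$. The boxes do not depend on $k$.

**Step 2:** Let $n=\lceil19dC_{\rm g}k\rceil$. In each box, form the tensor grid of the scaled Chebyshev points $\cos(\pi j/n)$, $0\leqslant j\leqslant n$.

**Step 3:** Select $Y_p$ from these grids.

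- a. For the Laplace kernel with $d\geqslant3$ and for the Yukawa kernel, keep the points on $\Gamma$.
- b. For the Helmholtz kernel, keep the points on the faces of the boxes.
- c. For the other kernels of class (P), keep all points.

---

To analyze the scheme, let $e\in\mathcal E_k$ with $\|e\|_{\mathcal Y}=1$. For a box $B$ with center $y_*$ and half-widths $\ell_1,\dots,\ell_d$, set

$$
g(\phi)=e\big(y_*+(\ell_1\cos\phi_1,\dots,\ell_d\cos\phi_d)\big).
$$

Suppose one angle satisfies $|\operatorname{Im}\phi_l|\leqslant1$ and the others are real. The argument of $e$ is then within $\frac12\rho\cosh1<\rho$ of $y_*$. Theorem 3.1 and the three-lines theorem give $|g(\phi)|\leqslant\exp(C_{\rm g}k|\operatorname{Im}\phi_l|)$. Cauchy's estimate on a circle of radius $1/(C_{\rm g}k)$ yields

$$
|\partial g/\partial\phi_l|\leqslant3C_{\rm g}k,\qquad\phi\in\mathbb R^d .
$$

Given $y\in B$, round each of its angles to the nearest multiple of $\pi/n$. This produces a grid point $\hat y$ with

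$$
|e(y)-e(\hat y)|\leqslant\frac{3\pi dC_{\rm g}k}{2n}\leqslant\frac14 . \tag{4.1}
$$

If $y$ lies on a face of $B$, then $\hat y$ lies on the same face.

In case (c), applying (4.1) at a maximum point of $|e|$ gives $\|e\|_{Y_p}\geqslant\frac34$.

In cases (a) and (b), the equation $(\Delta+\kappa^2)e=0$ holds outside $\mathcal X$, with $\kappa^2$ real. Hence

$$
\Delta|e|^2=2|\nabla e|^2-2\kappa^2|e|^2 .
$$

In case (a), $\kappa^2\leqslant0$, so $|e|^2$ is subharmonic outside $\mathcal X$. It also tends to zero at infinity. Its maximum over $\mathcal Y$ is therefore attained on $\Gamma$, which is a union of faces of the boxes. Again (4.1) gives $\|e\|_{Y_p}\geqslant\frac34$.

In case (b), let $B$ contain a maximum point of $|e|$. The function $|e|^2+\kappa^2(y_1-y_{*,1})^2$ is subharmonic in $B$, and its second term is at most $\frac14$. Thus $|e|^2\geqslant\frac34$ somewhere on $\partial B$. By (4.1), $\|e\|_{Y_p}\geqslant\frac{\sqrt3}2-\frac14>\frac12$.

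Counting the grid points in each case completes the proof of the upper bound.

**Theorem 4.1 (Sufficient number of proxy points).** *Let $K$ be of class (P) or (H). The set selected by Algorithm 4.1 satisfies $\Lambda_k(Y_p)\leqslant2$ and $|Y_p|\leqslant Ck^d$. If $K$ is of class (H), or is the Laplace kernel with $d\geqslant3$, then $|Y_p|\leqslant Ck^{d-1}$.*

Since $\mathcal E_l\subset\mathcal E_k$ for $l\leqslant k$, the same set serves all smaller ranks.

### 4.2. Error bound for the proxy point method

Let $\varepsilon_k(X_0)$ be the infimum of the uniform errors on $X_0\times\mathcal Y$ of all $k$-term approximations $\sum_{j=1}^k\psi_j(x)\phi_j(y)$ to $K(x,y)$. We compare the computed ID with this benchmark by the usual maximal-volume argument [10, 11].

The volume of a set of rows is the square root of their Gram determinant. Assume that the ID of $K(X_0,Y_p)$ has the following properties:

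1. The $k$ selected rows are linearly independent, and $U$ contains the least squares coefficients.
2. No exchange of one selected row with one unselected row increases the volume by more than a factor $C_{\rm qr}\geqslant1$.

The second property is the stopping criterion of SRRQR [11].

Let $N=|Y_p|$, and consider a row $i$ with $e_i(Y_p)\neq0$. Let $Z$ be the $(k+1)\times N$ matrix formed by row $i$ and the selected rows. Let $h_j$ be the distance from row $j$ of $Z$ to the span of its other rows. This distance is the volume of $Z$ divided by the volume of those other rows, so $h_j\geqslant\|e_i(Y_p)\|_2/C_{\rm qr}$. The smallest singular value of $Z$ thus satisfies

$$
\sigma_{k+1}(Z)^{-2}\leqslant\operatorname{tr}\big((ZZ^*)^{-1}\big)=\sum_jh_j^{-2}\leqslant\frac{(k+1)C_{\rm qr}^2}{\|e_i(Y_p)\|_2^2}.
$$

Restricting a $k$-term approximation to the entries of $Z$ shows that $\sigma_{k+1}(Z)\leqslant\sqrt{(k+1)N}\,\varepsilon_k(X_0)$. Together with Theorem 4.1, these two inequalities give an error bound with no additive term.

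**Corollary 4.2.** *Let $K$ be of class (P) or (H), and let $Y_p$ be selected by Algorithm 4.1. For every finite $X_0\subset\mathcal X$, a rank-$k$ ID with the two properties above satisfies, in every row,*

$$
\|e_i\|_{\mathcal Y}\leqslant2\|e_i(Y_p)\|_2\leqslant2C_{\rm qr}(k+1)\sqrt{|Y_p|}\;\varepsilon_k(X_0).
$$

For class (H) and fixed $C_{\rm qr}$, the right side is $O(k^2)\,\varepsilon_k(X_0)$, regardless of the number and arrangement of the sources.

## 5. Lower bounds for any selection of proxy points

In this section, $d\geqslant3$ and

$$
K(x,y)=F(|x-y|),\qquad F(r)=\exp(\mathrm i\kappa r)\,r^{-s},\qquad s>0,\ \kappa\in\mathbb C. \tag{5.1}
$$

This includes class (H), the Laplace kernel, and the Riesz kernels $r^{-s}$. Fields of distinct sources are linearly independent on $\mathcal Y$. Indeed, a combination that vanishes on $\mathcal Y$ vanishes everywhere off its sources by analyticity, while each field is unbounded at its own source.

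We first show that collinear sources can focus their field near one point of $\Gamma$, with several degrees of freedom to spare. We then use those degrees of freedom to cancel the field at the proxy points near the focus.

### 5.1. Focusing by collinear sources

For $v\in[-1,1]^{d-1}$, let

$$
x(t)=(1+t,v),\qquad y_v=x(D)\in\Gamma,\qquad I_v=\{x(t):-\min(2,D/2)\leqslant t\leqslant0\}\subset\mathcal X .
$$

Fix any $k+1$ distinct sources $x(t_0),\dots,x(t_k)$ on the segment $I_v$.

For $y=(y_1,y')\in\mathcal Y$, set $f_y(t)=K(x(t),y)$ and $\tau=y_1-1+\mathrm i|y'-v|$. For real $t$, we have $|y-x(t)|^2=(\tau-t)(\bar\tau-t)$. Let $t'\in[0,D)$ and $R=|y-x(t')|$, so that $R\geqslant D-t'$. In the complex disk $|t-t'|<R$, the modulus of this product lies between $(R-|t-t'|)^2$ and $4R^2$. Thus $f_y$ extends holomorphically to the disk, with

$$
|f_y(t)|\leqslant C\big(R-|t-t'|\big)^{-s}. \tag{5.2}
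$$

Let $m\geqslant1$ be an integer, let $0<\delta\leqslant\min(D,b-a)$, and set $t_*=D-\delta$. Consider multipoles of orders $m,\dots,2m$ at the point $x(t_*)$, which lies at distance $\delta$ from $y_v$:

$$
u(y)=\delta^s\sum_{l=m}^{2m}\alpha_lL_lf_y,\qquad L_lf=\frac{\delta^lf^{(l)}(t_*)}{l!},\qquad\max_l|\alpha_l|=1 .
$$

We need three estimates for $u$.

*Decay away from $y_v$.* Suppose $R=|y-x(t_*)|\geqslant M\delta$ with $M\geqslant2$. By (5.2) and Cauchy's estimate on the circle $|t-t_*|=R/2$,

$$
|u(y)|\leqslant C\sum_{l=m}^{2m}(2\delta/R)^{l+s}\leqslant C(m+1)(2/M)^m. \tag{5.3}
$$

*Size near $y_v$.* For $\delta\leqslant r\leqslant2\delta$, the point $y=x(t_*+r)$ lies in $\mathcal Y$. At this point, $L_lf_y$ is the coefficient of $w^l$ in

$$
F(r-\delta w)=F(r)\exp(-\mathrm i\kappa\delta w)(1-w\delta/r)^{-s}.
$$

Write $(s)_n=s(s+1)\cdots(s+n-1)$, and put $\alpha_l=0$ for $l<m$. Then

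$$
u(y)=\delta^sF(r)\sum_{n=0}^{2m}\beta_n\frac{(s)_n}{n!}\Big(\frac\delta r\Big)^n,\qquad\beta_n=\sum_{l=n}^{2m}\alpha_l\frac{(-\mathrm i\kappa\delta)^{l-n}}{(l-n)!}.
$$

The map from $\alpha$ to $\beta$ is inverted by changing the sign of $\kappa$. Hence $\max_n|\beta_n|\geqslant\exp(-|\kappa|D)$. Also, $(s)_n/n!\geqslant\min(1,s)^n$ and $|\delta^sF(r)|\geqslant c$.

The coefficients of a polynomial of degree at most $2m$ are bounded by $C^m$ times its maximum on $[\frac12,1]$, as expansion in the Chebyshev polynomials of that interval shows. We apply this to the polynomial in $\delta/r$ above. It gives a constant $C_1\geqslant1$, independent of $m$ and $\delta$, such that

$$
\|u\|_{\mathcal Y}\geqslant C_1^{-m}. \tag{5.4}
$$

*Approximation by the actual sources.* Let $H$ be the space of bounded holomorphic functions on the disk of radius $R_H=D-\delta/4$ about 0, with the supremum norm. By (5.2) with $t'=0$, we have $\|f_y\|_H\leqslant C\delta^{-s}$ for all $y\in\mathcal Y$.

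Put $w=t/R_H$ and $w_j=t_j/R_H$, so that $|w_j|\leqslant\frac23$. For $|t|\leqslant D-\delta/2$,

$$
1-\Big|\frac{w-w_j}{1-w_jw}\Big|^2=\frac{(1-|w|^2)(1-w_j^2)}{|1-w_jw|^2}\geqslant\frac{1-|w|}5\geqslant\frac\delta{20D}.
$$

If $f\in H$ vanishes at $t_0,\dots,t_k$, division by these Blaschke factors shows that $|f(t)|\leqslant\exp(-k\delta/(40D))\|f\|_H$ for $|t|\leqslant D-\delta/2$. Cauchy's estimate on $|t-t_*|=\delta/2$ then gives

$$
|L_lf|\leqslant2^l\exp\big(-k\delta/(40D)\big)\|f\|_H .
$$

By the Hahn–Banach theorem, the restriction of $L_l$ to such functions extends to $H$ with the same bound. The difference between $L_l$ and this extension vanishes whenever all $f(t_j)$ vanish. It therefore has the form $f\mapsto\sum_jc_{lj}f(t_j)$. Fix these coefficients and define

$$
e=\delta^s\sum_{l=m}^{2m}\alpha_l\sum_{j=0}^kc_{lj}K(x(t_j),\cdot)\in\mathcal E_k .
$$

This function depends linearly on $\alpha$. Taking $f=f_y$ gives

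$$
\|u-e\|_{\mathcal Y}\leqslant C4^m\exp\big(-k\delta/(40D)\big). \tag{5.5}
$$

To combine the three estimates, set $\delta=Mm/k$. Choose the constant $M$ so large that the right sides of (5.3) and (5.5) are both at most $\frac14(2C_1)^{-m}$ for every $m\geqslant1$. The restriction on $\delta$ holds if $m\leqslant c_2k$, where $c_2=\min(D,b-a)/M$.

By (5.4) and (5.5), $\|e\|_{\mathcal Y}\geqslant\frac12C_1^{-m}$. In particular, the map $\alpha\mapsto e$ is injective. By (5.3) and (5.5), $|e(y)|\leqslant\frac12(2C_1)^{-m}$ whenever $|y-y_v|\geqslant(M+1)\delta$. With $C_2=M(M+1)$, we have proved the following lemma.

**Lemma 5.1.** *Let $K$ be as in (5.1), let $v\in[-1,1]^{d-1}$, and let $m$ be an integer with $1\leqslant m\leqslant c_2k$. The span of the fields of any $k+1$ distinct sources on $I_v$ contains a subspace of dimension $m+1$ whose members satisfy*

$$
|e(y)|\leqslant2^{-m}\|e\|_{\mathcal Y}\qquad\text{for all }y\in\mathcal Y\text{ with }|y-y_v|\geqslant C_2m/k .
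$$

*The constants $c_2$ and $C_2$ depend only on $K,d,a,b$.*

### 5.2. Necessary number of proxy points

Let $Y_p\subset\mathcal Y$ be any set of $N$ points. Call a proxy point *near* if its distance to $y_v$ is less than $h=C_2m/k$. For $v$ uniformly distributed in $[-1,1]^{d-1}$, a given point is near with probability at most $h^{d-1}$. The mean number of near points is thus at most $Nh^{d-1}$.

Suppose first that $N>k$. Set

$$
T=\Big(\frac{k^{d-1}}N\Big)^{1/(d-2)},\qquad c_3=\min\big\{c_2,\ (2C_2^{d-1})^{-1/(d-2)}\big\},\qquad m=\lfloor c_3T\rfloor .
$$

Then $T\leqslant k$, so $m\leqslant c_2k$. If $m\geqslant1$, we have

$$
Nh^{d-1}=mC_2^{d-1}(m/T)^{d-2}\leqslant m/2 .
$$

By Markov's inequality, at least half of the values of $v$ have at most $m$ near points. For such $v$, the subspace in Lemma 5.1 contains a nonzero $e$ that vanishes at all the near points. It satisfies

$$
\|e\|_{Y_p}\leqslant2^{-m}\|e\|_{\mathcal Y}\leqslant2\cdot2^{-c_3T}\|e\|_{\mathcal Y}.
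$$

If $m=0$, this inequality holds for every $e$. If $N\leqslant k$, linear independence gives a nonzero $e$ that vanishes on all of $Y_p$.

The lemma also limits the root-mean-square form of the bound, however large $N$ is. Take $m=\lceil d\log_2k\rceil$, which is allowed for large $k$. Choose $v$ with at most $Nh^{d-1}$ near points. Every member of the subspace then satisfies

$$
\operatorname{rms}(e)^2\leqslant(h^{d-1}+4^{-m})\|e\|_{\mathcal Y}^2\leqslant C\Big(\frac{\log k}k\Big)^{d-1}\|e\|_{\mathcal Y}^2 .
$$

For the finitely many remaining $k\geqslant2$, the final bound holds after increasing $C$. These estimates establish the lower bound.

**Theorem 5.2 (Runge phenomenon for proxy points).** *Let $d\geqslant3$, let $K$ be as in (5.1), and let $Y_p\subset\mathcal Y$ be any set of $N\geqslant1$ points.*

*(a) For at least half of the points $v\in[-1,1]^{d-1}$, in the sense of measure, the fields of any $k+1$ distinct sources on $I_v$ have a nonzero combination $e$ with*

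$$
\|e\|_{Y_p}\leqslant\vartheta\,\|e\|_{\mathcal Y},\qquad\vartheta=2\exp\Big(-c\big(k^{d-1}/N\big)^{1/(d-2)}\Big). \tag{5.6}
$$

*In particular, $\Lambda_k(Y_p)\geqslant1/\vartheta$.*

*(b) For $k\geqslant2$, some nonzero $e\in\mathcal E_k$ satisfies $\|e\|_{\mathcal Y}\geqslant c\,(k/\log k)^{(d-1)/2}\operatorname{rms}(e)$.*

For $d=3$, part (a) gives (1.1). In general, it shows that $\Lambda_k(Y_p)\leqslant\Lambda$ forces $N\geqslant ck^{d-1}/(\log2\Lambda)^{d-2}$. Comparison with Theorem 4.1 answers the question in the Introduction.

**Corollary 5.3 (Optimal number of proxy points).** *Let $K$ be of class (H), or the Laplace kernel with $d\geqslant3$. For each fixed $\Lambda\geqslant2$, the smallest set $Y_p\subset\mathcal Y$ with $\Lambda_k(Y_p)\leqslant\Lambda$ has $\Theta(k^{d-1})$ points.*

For the same kernels, Theorem 4.1 gives $\|e\|_{\mathcal Y}\leqslant Ck^{(d-1)/2}\operatorname{rms}(e)$. Suppose the inequality of Ref. [21, (3.6)] is required to hold for all rank-$k$ IDs. By part (b), its best possible constant is then of order $k^{(d-1)/2}$, up to a power of $\log k$.

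### 5.3. Computed decompositions

Theorem 5.2 allows arbitrary coefficients, whereas the proxy point method computes its own. We now show that this changes the conclusion by at most a factor $\sqrt{k+1}$. Fix any rule for selecting rows, and assume that the coefficients solve the least squares problem on $Y_p$.

Let $X^{(k)}$ be a set of $k+1$ sources as in Theorem 5.2(a). For $l=k,\dots,0$, run the method on $X^{(l)}$ with rank $l$. It discards one source. Let $X^{(l-1)}$ be the set that it keeps, and let $e^{(l)}$ be the error function of the discarded source. For $l=0$, this is the field of the last source.

The functions $e^{(0)},\dots,e^{(k)}$ arise from the $k+1$ fields by a unit triangular change of basis. The least squares property makes the vectors $e^{(l)}(Y_p)$ mutually orthogonal. Expand the function in (5.6) as $e=\sum_lb_le^{(l)}$. If $\operatorname{rms}(e^{(l)})>\vartheta\sqrt{k+1}\,\|e^{(l)}\|_{\mathcal Y}$ held for every $l$, then

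$$
\operatorname{rms}(e)^2=\sum_l|b_l|^2\operatorname{rms}(e^{(l)})^2>\vartheta^2(k+1)\sum_l|b_l|^2\|e^{(l)}\|_{\mathcal Y}^2\geqslant\vartheta^2\|e\|_{\mathcal Y}^2 .
$$

This contradicts (5.6), which proves the last result.

**Corollary 5.4.** *In the setting of Theorem 5.2(a), use any row selection rule with least squares coefficients. There are $l\leqslant k$ and a subset $X_0$ of $l+1$ of the given sources for which the computed rank-$l$ ID has a nonzero error function $e_i$ with*

$$
\|e_i\|_{\mathcal Y}\geqslant\frac{\operatorname{rms}(e_i)}{\vartheta\sqrt{k+1}} .
$$

## 6. Conclusion

For a cube and a concentric cubical shell, and for kernels of classes (P) and (H), proxy points can be selected from the rank alone. The error at these points bounds the error in the whole far field within a factor 2, for every source set and every ID of that rank. For the 3D Laplace, Helmholtz, and Yukawa kernels, this guarantee requires order $k^2$ points, although each error function has only $O(k)$ parameters. The reason is that collinear sources can focus their field on a spot of diameter about $1/k$, placed anywhere on a patch of the proxy surface.

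Several questions are not settled here. We have no upper bound that matches Theorem 5.2(a) when $N$ is much smaller than $k^{d-1}$. For the nonharmonic Riesz kernels with $d\geqslant3$, our results place the necessary number of points only between order $k^{d-1}$ and order $k^d$. The argument of Subsection 3.2 needs a third spatial direction and does not cover the 2D Helmholtz kernel. Lastly, the constants in Algorithm 4.1 have been neither optimized nor tested numerically.
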